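# On the Convergence of the Derivatives of Interior-Point Iterates with Respect to the Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear programming, quadratic programming, primal-dual interior-point algorithm, analytic center, automatic differentiation, degeneracy

**Abbreviated title:** Derivatives of Interior-Point Iterates

**AMS subject classification:** 65K, 90C

## Abstract

We consider strictly feasible linear and convex quadratic programs with bounded solution sets, without assuming nondegeneracy, uniqueness or strict complementarity. For the feasible short-step primal-dual method in a small neighborhood of the central path, we prove that the Jacobians of the primal iterates with respect to the right-hand side converge at every right-hand side. The limit satisfies the chain rule for the analytic center of the solution set along every absolutely continuous curve. From a central start, the Jacobians are bounded by a constant that depends only on the problem's matrices. With $O(\log n)$ Newton steps per iteration this constant is, for linear programming, within one percent of the best possible. For the Mizuno-Todd-Ye algorithm on linear programs, the Jacobians of a nonterminating run converge for almost every right-hand side, but at a degenerate one they can grow doubly exponentially.

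## 1 Introduction and Preliminaries

When a linear program has many solutions, an algorithm has to choose one. Gonzaga and Tapia [12] identified the choice made by the predictor-corrector method of Mizuno, Todd and Ye (MTY) [17]: its iterates converge to the analytic center of the solution set. Bonnans and Gonzaga [8] carried the analysis to monotone complementarity problems with a strictly complementary solution.

These results concern one problem at a time. In sensitivity analysis, and in programs that contain a solver as a layer, as in Amos and Kolter [1], one must also know how the chosen solution moves with the data. Automatic differentiation of a solver returns the derivative of its last iterate. Convergence of the iterates does not imply that these derivatives converge, or even stay bounded.

Earlier work approaches the question from two sides. The first differentiates exact objects. Holder, Sturm and Zhang [13] analyzed the marginal derivatives of the analytic center and proved them uniformly bounded. Tracy and Manchester [23] differentiate the perturbed optimality conditions, and Pacaud [19] surveys methods of this kind. The second differentiates iterations. Gilbert [11] and Beck [3] obtained convergence of derivatives for smooth iterations that contract at the limit. Bolte, Pauwels and Vaiter [7] treated nonsmooth contractions, and Pauwels and Vaiter [20] the Sinkhorn-Knopp algorithm. These theories do not apply directly to interior-point methods on degenerate problems, where the Newton matrix becomes singular in the limit. We know of no earlier convergence theorem for the derivatives of interior-point iterates in that case.

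The difficulty is one of scale. Newton's method contracts relative errors. At a degenerate right-hand side, a variable of the size of the barrier parameter $\mu$ can have a derivative of size one, hence a relative derivative of size $1/\mu$. The usual estimates allow this to spread to the large variables, and for the MTY algorithm it sometimes does.

We prove three results, for exact arithmetic and a feasible start that depends smoothly on the right-hand side $b$.

1. For the short-step method of Kojima, Mizuno and Yoshise [14] and Monteiro and Adler [18], with the constants of Algorithm 4.1, the primal Jacobians converge at **every** $b$. Their limit differentiates the analytic center correctly along every absolutely continuous curve, including curves made entirely of degenerate problems. Apart from a transient due to the start, they have a bound independent of $b$, the cost vector and the accuracy (Theorem 5.1).
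2. From a central start, with either steps of order $1/n$ or $O(\log n)$ Newton steps per iteration, the bound is essentially the norm of the largest basis inverse. For linear programming no convergent method can improve on this norm (Theorem 5.2). The proof rests on a variance inequality for random basic solutions, Lemma 3.1.
3. On linear programs, the theorem of Gonzaga and Tapia remains true after differentiation for almost every $b$, provided the run does not terminate (Theorem 6.1). It fails for a degenerate program in four variables (Theorem 6.2).

For the classical choice of one Newton step per iteration and steps of order $1/\sqrt n$, our bound is exponential in $n$. We leave open whether it can be made polynomial.

Section 2 differentiates the Newton step, and Section 3 collects tools on projections and matrix products. Section 4 studies the short-step iterates and Section 5 their derivatives. Section 6 treats the MTY algorithm.

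Products, quotients and functions of vectors are componentwise. We write $e$ for the vector of ones and $D$ for the diagonal matrix of a vector $d$. Norms are Euclidean unless stated otherwise. The problem is

$$
(QP)\qquad \text{minimize } c^Tx+\tfrac12\|z\|^2\quad\text{subject to } Ax+Gz=b,\ x\ge0,
$$

with $A\in\mathbb R^{m\times n}$. Linear programming is the case in which $G$ and $z$ are absent. Any convex quadratic objective can be written $c^Tx+\frac12\|Rx-f\|^2$, and the equation $z=Rx-f$ gives the form above, with $f$ part of $b$. For a strictly convex objective, changes of $b$ therefore include all changes of the linear cost. For linear programs the cost must stay fixed, since solutions depend on it discontinuously.

We assume throughout that $[A\ G]$ has rank $m$, that $A^Ty<c$ for some $y$, and that $b$ lies in the open convex cone $\mathcal C=\{Ax+Gz: x>0\}$. The solution set is then nonempty and bounded, and $z$ is constant on it. Let $B$ be the set of indices $i$ with $x_i>0$ in some solution, and $N$ its complement. The *analytic center* $x^*(b)$ is the solution that maximizes $\sum_{i\in B}\ln x_i$.

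A pair $(x,s)>0$ is *feasible* if, for some $y$,

$$
Ax+GG^Ty=b,\qquad A^Ty+s=c. \tag{1}
$$

Then $z=G^Ty$ completes a primal point, and $x^Ts$ is the duality gap. The differences $(\Delta x,\Delta s)$ of solutions of (1) form an $n$-dimensional subspace $\mathcal L$, on which

$$
\Delta x^T\Delta s=\|G^T\Delta y\|^2\ge0. \tag{2}
$$

If $h$ is the difference of two optimal vectors $x$, then $Ah=0$ and $c^Th=0$. Hence

$$
h^Ts=0\quad\text{for every feasible pair }(x,s). \tag{3}
$$

Every positive vector is the product $xs$ of exactly one feasible pair; see McLinden [16]. By the implicit function theorem, the pair depends analytically on this vector and on $b$. The *central pair* $(x(\mu),s(\mu))$ has product $\mu e$, and $x(\mu)\to x^*(b)$ as $\mu\downarrow0$. Indeed, (2) gives $\sum_B x_i^*/x_i(\mu)\le n$, so limit points are positive on $B$. Also, (3) gives $\sum_B h_i/x_i(\mu)=0$, which in the limit characterizes $x^*$.

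## 2 Newton Steps

The Newton step from a feasible pair $(x,s)$ with target $\mu$ produces the solution $(x^+,s^+)=(x+\Delta x,s+\Delta s)$ of (1) and

$$
sx^++xs^+-xs=\mu e. \tag{4}
$$

We associate with it the quantities

$$
u=\frac{\Delta x}{x},\quad v=\frac{\Delta s}{s},\quad \tau=\|(u,v)\|,\quad d=\sqrt{\frac xs},\quad \omega=\Big(\frac{d^+}{d}\Big)^2=\frac{e+u}{e+v}.
$$

The first lemma is standard.

**Lemma 2.1** *If $\delta=\|xs/\mu-e\|\le1/8$, then $\tau\le8\delta/7$, the new pair is feasible, and $\|x^+s^+/\mu-e\|\le4\delta^2/7$.*

*Proof.* Put $w=xs/\mu$. Then $u+v=(e-w)/w$, and $\sum w_iu_iv_i\ge0$ by (2). Thus
$$\sum w_i(u_i^2+v_i^2)\le\sum(1-w_i)^2/w_i\le8\delta^2/7.$$
The claims follow from $w\ge\frac78e$ and $x^+s^+/\mu-e=wuv$. ∎

For $d>0$ define

$$
K(d)=D^2A^T(AD^2A^T+GG^T)^{-1},\qquad \Pi(d)=I-K(d)A.
$$

The vector $h=K(d)\beta-\Pi(d)r$ is characterized by the existence of $y$ with

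$$
h=D^2A^Ty-r,\qquad Ah+GG^Ty=\beta. \tag{5}
$$

The matrix $P=D^{-1}\Pi(d)D$ is symmetric with eigenvalues in $[0,1]$. So all rows of $P$ and of $I-P$ have norm at most one.

From now on a dot denotes the derivative with respect to $b$ in a fixed direction $\beta$, and $\eta=d^2\dot s$.

**Lemma 2.2** *Let $(x,s)$ be a feasible pair depending differentiably on $b$, and let the target be independent of $b$. With $r=v\dot x+u\eta$,*

$$
\dot x^+=K(d)\beta-\Pi(d)r,\qquad \eta^+=-\omega(\dot x^++r). \tag{6}
$$

*Proof.* Differentiating (4) gives

$$
s\dot x^++x\dot s^+=-\Delta s\,\dot x-\Delta x\,\dot s. \tag{7}
$$

After division by $s$ this reads $\dot x^++d^2\dot s^+=-r$. Together with the derivative of (1), it is the system (5). ∎

In terms of $\zeta=(\dot x,\eta)\in\mathbb R^{2n}$, the recursion is $\zeta^+=M\zeta+f$, where

$$
M=-\begin{pmatrix}\Pi V&\Pi U\\ \Omega(I-\Pi)V&\Omega(I-\Pi)U\end{pmatrix},\qquad
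f=\begin{pmatrix}K\beta\\-\Omega K\beta\end{pmatrix}. \tag{8}
$$

## 3 Mathematical Tools

### 3.1 Scaled Projections and Basic Solutions

Let $a_i$ be the columns of $\hat A=[A\ G]$, and extend $d$ by $d_i=1$ on the columns of $G$. A *basis* is a set $F$ of $m$ indices with $\hat A_F$ nonsingular. Let $\xi^F$ be the solution of $\hat A\xi=\beta$ supported on $F$. Choose $F$ at random with probability

$$
\pi_F(d)\ \propto\ \det(\hat A_F)^2\prod_{i\in F}d_i^2, \tag{9}
$$

and write $\xi=\xi^F$. Cramer's rule and the Cauchy-Binet formula give

$$
\mathbb E\,\xi=D^2\hat A^T(\hat AD^2\hat A^T)^{-1}\beta; \tag{10}
$$

see Ben-Tal and Teboulle [4]. The first $n$ components of this vector are $K(d)\beta$. In particular, $K(d)$ and $\Pi(d)$ are bounded independently of $d$, a fact due to Dikin, Stewart [21] and Todd [22].

We need information on second moments. Dereziński and Warmuth [10] obtained second-moment identities for this distribution when the columns are in general position. The following lower bound holds for arbitrary columns. Its reduction to rank two follows the method used for matroid polynomials by Anari, Liu, Oveis Gharan and Vinzant [2] and Brändén and Huh [9].

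**Lemma 3.1** *If $\hat AD^2\rho=0$, then $\mathbb E(\rho^T\xi)^2\ge\sum_i\rho_i^2\,\mathbb E\,\xi_i^2$.*

*Proof.* We must show that $\Sigma=\sum_{i\ne j}\rho_i\rho_j\mathbb E\,\xi_i\xi_j$ is nonnegative. If $m=1$, every term vanishes.

Otherwise, for a set $H$ of $m-2$ independent columns, write $[p,q]=\det(\hat A_H,p,q)$. If $F=H\cup\{i,j\}$ is a basis, Cramer's rule gives

$$
\det(\hat A_F)^2\,\xi^F_i\xi^F_j=-[a_i,\beta]\,[a_j,\beta].
$$

Put $g_i=d_i^2\rho_i[a_i,\beta]$, which depends on $H$. Then $\Sigma$ is a positive multiple of

$$
-\sum_H\Big(\prod_{l\in H}d_l^2\Big)\sum_{i,j:\ [a_i,a_j]\ne0}g_ig_j .
$$

Fix $H$. We have $\sum_ig_i=[\hat AD^2\rho,\beta]=0$, and $g_i=0$ when $a_i$ lies in the span of $\hat A_H$. Divide the other columns into classes whose images are parallel in the two-dimensional quotient by this span. Then $[a_i,a_j]\neq0$ exactly when $i$ and $j$ lie in different classes. The inner sum is therefore

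$$
\Big(\sum_ig_i\Big)^2-\sum_{\text{classes }C}\Big(\sum_{i\in C}g_i\Big)^2\le0. \qquad ∎
$$

Define $\sigma=\sigma(d)\in\mathbb R^n$ by $\sigma_i^2=\mathbb E\,\xi_i^2$. Its zero entries are the same for all $d$. Put $\|r\|_\sigma=\|r/\sigma\|$, where $0/0=0$ and any other division by zero gives infinity.

**Lemma 3.2** *Let $h=K(d)\beta-\Pi(d)r$ with $\|r\|_{\sigma}\le R$. For every $\varphi\in\mathbb R^n$, padded with zeros,*

$$
(\varphi^Th)^2\le(1+R^2)\,\mathbb E(\varphi^T\xi)^2 .
$$

*In particular, $|h|\le\sqrt{1+R^2}\,\sigma$.*

*Proof.* Let $\rho=\varphi-\hat A^T(\hat AD^2\hat A^T)^{-1}\hat AD^2\varphi$. Then $\hat AD^2\rho=0$, and the first $n$ entries of $\rho$ form $\Pi^T\varphi$. By (10), $\rho^T\xi=\varphi^T(\xi-\mathbb E\,\xi)$. Lemma 3.1 now gives $\|\sigma\,(\Pi^T\varphi)\|^2\le\operatorname{Var}(\varphi^T\xi)$. Hence

$$
|\varphi^Th|\le|\mathbb E\,\varphi^T\xi|+R\sqrt{\operatorname{Var}(\varphi^T\xi)},
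$$

and the Cauchy-Schwarz inequality finishes the proof. ∎

### 3.2 Shifted Scalings

The next lemma plays the role of Lemma 3.3 of [12], in the norm just introduced.

**Lemma 3.3** *Let $d,\bar d>0$, $t=(\bar d/d)^2$ and $\bar\sigma=\sigma(\bar d)$.*

*(i) $\sigma(d)\le\exp(\frac12\|\ln t\|_1)\,\bar\sigma$.*

*(ii) If $\|t-e\|\le\nu\le0.3$ and $\|r\|_{\bar\sigma}\le R$, then*
$$
K(d)\beta-\Pi(d)r=K(\bar d)\beta-\Pi(\bar d)\bar r\quad\text{for some }\bar r\text{ with }\|\bar r\|_{\bar\sigma}\le2R+1.5\nu .
$$

*Proof.* (i) Any two products $\prod_{i\in F}t_i$ differ by a factor of at most $\exp\|\ln t\|_1$. So (9) gives $\pi_F(d)\le\exp(\|\ln t\|_1)\,\pi_F(\bar d)$.

(ii) Call the left side $h$. Multiplying the first equation of (5) by $t$ gives the same system for $\bar d$, with $\bar r=tr+(t-e)h$. Lemma 3.2 at $d$ shows that $h$ vanishes wherever $\bar\sigma$ does, so $\bar R=\|\bar r\|_{\bar\sigma}$ is finite. Lemma 3.2 at $\bar d$ gives $|h|\le(1+\bar R)\bar\sigma$. Thus $\bar R\le1.3R+\nu(1+\bar R)$, which implies the claim. ∎

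### 3.3 Products of Matrices

Diagonal scaling does not change the diagonal entries of a matrix. The following lemma uses this to turn contraction in a scaled norm into decay in a fixed norm, however uneven the scaling. Its proof is chronological loop erasure, as in Lawler [15].

**Lemma 3.4** *Let $N_1,N_2,\dots$ be nonnegative $q\times q$ matrices with entries at most $L$. Suppose that every product of $j$ consecutive matrices has diagonal entries at most $4^{-j}$, for every $j$. Then all entries of such a product are at most $(1+4qL)^q\,2^{-j}$.*

*Proof.* An entry of $N_j\cdots N_1$ is the total weight of the walks $i_0,\dots,i_j$ with given ends. In a walk, find the last visit to $i_0$. Call the following step, if there is one, a jump, and repeat from the index it reaches. An index left by a jump never recurs, so there are $l<q$ jumps.

Group the walks by the set of jump times and by the indices reached. There are at most $2^j$ sets of times, and at most $q^l$ choices of indices for each. Within a group, the stretches between jumps are closed walks of total length $j-l$. The group therefore weighs at most $L^l4^{-(j-l)}$. Summing gives the bound. ∎

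We shall also use an elementary fact:

$$
\begin{gathered}\text{if }\zeta^{k+1}=M_k\zeta^k+f_k,\ f_k\to f,\text{ and }M_k\to M\text{ with spectral radius below one,}\\ \text{then }\zeta^k\to(I-M)^{-1}f.\end{gathered} \tag{11}
$$

It follows on choosing a norm in which $\|M\|<1$.

## 4 The Short-Step Algorithm

**Algorithm 4.1** *Given $\theta>0$ with $\kappa=\theta\sqrt n\le0.1$, an integer $\ell\ge1$, $\mu_0>0$, and a feasible pair with $\|x^0s^0/\mu_0-e\|\le\kappa/10$.*

FOR $k=0,1,2,\dots$

&emsp;Set $\mu_{k+1}=(1-\theta)\mu_k$.

&emsp;From $(x^k,s^k)$ take $\ell$ Newton steps with target $\mu_{k+1}$, and call the result $(x^{k+1},s^{k+1})$.

The method of [14, 18] is the case $\ell=1$ with $\kappa$ constant.

**Lemma 4.2** *The algorithm is well defined, and every Newton step starts with $\|xs/\mu_{k+1}-e\|\le1/8$. The $j$-th step of an iteration satisfies*

$$
\tau_j\le2(0.7\kappa)^{2^{j-1}}\le0.14,\qquad\|\ln\omega\|\le1.65\,\tau_j,\qquad 1/1.26\le\omega_i\le1.26 .
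$$

*The norms $\|\ln\omega\|$ of one iteration sum to at most $2.5\kappa$.*

*Proof.* Suppose $\|x^ks^k/\mu_k-e\|\le\kappa/10$, and let $\delta_j$ be the proximity to the new target before step $j$. Then $\delta_1\le1.1\kappa/0.9<1/8$. By Lemma 2.1, the numbers $t_j=4\delta_j/7$ satisfy $t_1\le0.7\kappa$, $t_{j+1}\le t_j^2$ and $\tau_j\le2t_j$. Also $\delta_j\le0.86\kappa^2\le\kappa/10$ for $j\ge2$, which closes the induction.

Finally, $\|\ln\omega\|\le(\|u\|+\|v\|)/0.86\le1.65\tau_j$ and $\sum_j\tau_j\le1.4\kappa/0.93$. ∎

The next lemma describes the iterates themselves. Its last part uses the idea of Gonzaga and Tapia that, in the limit, the large variables take a centering step of their own.

**Lemma 4.3** *Fix $b$ and $j\in\{0,\dots,\ell\}$. Divide the pair obtained after $j$ steps of iteration $k$ by the central pair at $\mu_{k+1}$. As $k\to\infty$, the quotient converges to a positive limit independent of $x^0$, $s^0$ and $\mu_0$. Moreover, $x^k\to x^*(b)$.*

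*Proof.* We first obtain a contraction estimate, then pass to the limit, and then identify the limit.

*Scaled steps.* Let $(x,s)$ be feasible, with $w=xs/\mu$ and $\|w-e\|\le1/8$. Put $\hat x=x/x(\mu)=e+p$ and $\hat s=s/s(\mu)=e+q$. By (2), $p^Tq\ge0$. Since $\hat x\hat s=w$, this is equivalent to
$$\|\sqrt{\hat x}-\sqrt{\hat s}\|\le\|\sqrt w-e\|,$$
and the right side is at most $0.065$. The number $w_i^{1/4}\in[0.967,1.03]$ lies between $\sqrt{\hat x_i}$ and $\sqrt{\hat s_i}$. Therefore

$$
\|(p,q)\|_\infty\le0.2. \tag{12}
$$

Suppose that $\hat s\tilde p+\hat x\tilde q=g$ and $\tilde p^T\tilde q\ge0$. Dividing by $\sqrt w$, taking norms and using (12), we get

$$
\|(\tilde p,\tilde q)\|\le\sqrt{12/7}\,\|g\|\le1.31\|g\|. \tag{13}
$$

Let $\mathcal L(\mu)$ be $\mathcal L$ divided by the central pair. The Newton step (4) becomes

$$
\hat sp^++\hat xq^+=pq,\qquad(p^+,q^+)\in\mathcal L(\mu). \tag{14}
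$$

For a second pair, marked by bars, subtraction gives

$$
\hat s(p^+-\bar p^+)+\hat x(q^+-\bar q^+)=(p-\bar p)(q-\bar q^+)+(q-\bar q)(\bar p-\bar p^+).
$$

By (12) and (13), the step multiplies distances by at most $1.31\cdot0.4\sqrt2<0.75$. Passing from $\mu_k$ to $\mu_{k+1}$ multiplies $(\hat x,\hat s)$ by the quotient of the two central pairs, whose entries are at most $1.2$ by (12). A whole iteration thus multiplies distances by at most $0.9$.

*The limit.* The central path is semialgebraic. A nonzero semialgebraic function is asymptotic to a multiple of a power of $\mu$ as $\mu\downarrow0$; see [5]. Hence the quotients of successive central pairs converge. The orthogonal projector onto $\mathcal L(\mu)$ converges too. The limiting subspace has dimension $n$ and satisfies (2), so (14) remains uniquely solvable in the limit.

Let $\Lambda$ be the set of accumulation points of $(x^k/x(\mu_k),s^k/s(\mu_k))$. It is compact, and the limiting iteration maps it onto itself while multiplying distances by at most $0.9$. So $\Lambda$ is a single fixed point. The same estimate shows that this point does not depend on the run. The intermediate pairs converge by continuity.

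*Identification.* Consider one of the $\ell$ steps. Its output $x^+$ tends to a solution $\bar x$, because the gap tends to zero. Put $h=\bar x-x^*$, so that $p_B^+\to h_B/x_B^*$. By (3),

$$
0=h^T(s^+-s(\mu))/\mu=\sum_{i\in B}\frac{h_i}{x_i(\mu)}\,q_i^+ .
$$

In the limit, therefore, $(p_B^+)^Tq_B^+=0$. We may then apply (13) to the $B$-components of (14) alone, and obtain $\|p^+_B\|\le0.27\|p_B\|$. The change of target does not alter the limit of $p_B$, since $x_B(\mu)\to x_B^*>0$. Going once through the iteration shows that this limit is zero. Also $x_N^k\to0$ by (12). ∎

## 5 Convergence of the Derivatives

Fix $\theta$, $\ell$ and $\mu_0$. Let the starting pair be a $C^1$ function of $b$ on an open set $\mathcal U\subseteq\mathcal C$, meeting the requirements of Algorithm 4.1 there. One such choice, with $\mathcal U=\mathcal C$, is the *central start* $(x(\mu_0),s(\mu_0))$. Every iterate is then $C^1$. Write $J^k(b)=\partial x^k/\partial b$, and put

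$$
Z(b)=\|\partial x^0/\partial b\|+\|(D^0)^2\,\partial s^0/\partial b\| .
$$

**Theorem 5.1** *The iterates of Algorithm 4.1 have the following properties.*

*(i) There is a constant $C$, depending only on $A$ and $G$, such that $\|J^k(b)\|\le C(1+2^{-k}Z(b))$ for all $k$ and all $b\in\mathcal U$. For the central start, $Z$ is itself bounded in terms of $A$ and $G$.*

*(ii) At every $b\in\mathcal U$, the matrices $J^k(b)$ converge to a matrix $J(b)$ independent of the starting pair and of $\mu_0$.*

*(iii) For every absolutely continuous curve $b:[0,1]\to\mathcal U$,*

$$
x^*(b(1))-x^*(b(0))=\int_0^1J(b(t))\,b'(t)\,dt. \tag{15}
$$

*In particular, $J=\partial x^*/\partial b$ almost everywhere.*

*Proof.* (i) Let $|M|$ be the entrywise absolute value of the matrix in (8). Since the rows of $P$ have norm at most one,

$$
\sum_j|\Pi_{ij}|\,(|u_j|+|v_j|)\,d_j=d_i\sum_j|P_{ij}|\,(|u_j|+|v_j|)\le\sqrt2\,\tau d_i .
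$$

The same holds for $I-\Pi$. Using $d^+=\sqrt\omega\,d$ and Lemma 4.2, we obtain

$$
|M|\binom dd\le0.14\sqrt2\,\sqrt{1.26}\binom{d^+}{d^+},\qquad d^+\le\sqrt{1.26}\,d .
$$

A product of $j$ consecutive matrices $|M|$ thus has diagonal entries at most $(0.14\cdot\sqrt2\cdot1.26)^j\le4^{-j}$. By (10), the entries of $M$ are bounded in terms of $A$ and $G$. Lemma 3.4 now gives

$$
\|M_{i+j}\cdots M_{i+1}\|\le C_0\,2^{-j} \tag{16}
$$

for any $j$ consecutive Newton steps, with $C_0$ depending only on $A$ and $G$. By (10), $\|f\|/\|\beta\|$ has a bound of the same kind. Summing the recursion gives the estimate.

At the central start $\dot x+d^2\dot s=0$, so $\dot x=-\eta=K(d)\beta$. This bounds $Z$.

(ii) Fix $b$ and a position within the iteration. By Lemma 4.3, the vectors $u$, $v$ and $\omega$ converge as $k\to\infty$, and each $d_i$ is asymptotic to a positive multiple of a power of $\mu_{k+1}$. The probabilities (9) therefore converge, and so does $K(d)$ by (10). None of these limits depends on the start.

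Composing the $\ell$ steps gives an affine recursion for $\zeta$ with convergent coefficients. Taking limits in (16) shows that its limiting matrix has spectral radius at most $1/2$. Now apply (11).

(iii) Formula (15) holds with $x^k$ and $J^k$ in place of $x^*$ and $J$. By (i), the matrices $J^k$ are uniformly bounded on the curve. Lemma 4.3, part (ii) and dominated convergence give (15). Thus $x^*$ is locally Lipschitz, hence differentiable almost everywhere. The last assertion follows from (15) on coordinate segments and Fubini's theorem. ∎

Identity (15) is the chain rule on which Bolte and Pauwels [6] base nonsmooth automatic differentiation. It holds even on a curve at no point of which $x^*$ is differentiable.

We turn to the size of the constant. For a norm on $\mathbb R^n$, let $\chi(\beta)$ be the largest norm of the first $n$ components of a basic solution $\xi^F$.

**Theorem 5.2** *Run Algorithm 4.1 from the central start, and suppose that*

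$$
\epsilon=18\,(0.7\kappa)^{2^{\ell-1}}\exp(1.25\,\theta n)\le\tfrac12 .
$$

*Then, in every norm on $\mathbb R^n$, for all $k$, all $b\in\mathcal C$ and all $\beta$,*

$$
\|J^k(b)\beta\|\le\sqrt{1+\epsilon^2}\ \chi(\beta).
$$

*Proof.* We maintain the componentwise inequality

$$
\dot x^2+\eta^2\le9\sigma^2, \tag{17}
$$

where $\sigma=\sigma(\bar d)$ and $\bar d$ is the scaling at the beginning of the current iteration. At the central start $\dot x=-\eta=K(d)\beta$, so both (17) and the theorem hold by Lemma 3.2.

Suppose (17) holds before step $j$. Then the vector $r$ of Lemma 2.2 satisfies $\|r\|_\sigma\le3\tau_j\le0.42$. We claim that

$$
\dot x^+=K(\bar d)\beta-\Pi(\bar d)\bar r\quad\text{with }\|\bar r\|_\sigma\le\tfrac12 .
$$

For $j=1$, take $\bar r=r$. For $j\ge2$, Lemma 4.2 gives $3\tau_j\le0.03$ and $\|(\bar d/d)^2-e\|\le\exp(0.25)-1<0.285$, so Lemma 3.3(ii) applies. Lemma 3.2 and (6) now give

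$$
|\dot x^+|\le1.12\,\sigma,\qquad|\eta^+|\le1.26\,(1.12+0.42)\,\sigma\le2\sigma. \tag{18}
$$

So (17) holds throughout the iteration.

It remains to change the reference scaling. Consider the last step again, and put $\sigma^+=\sigma(d^+)$. Lemmas 4.2 and 3.3(i) give $\sigma\le\exp(1.25\theta n)\,\sigma^+$. Hence

$$
\|r\|_{\sigma^+}\le3\tau_\ell\exp(1.25\theta n)\le\epsilon/3 .
$$

Also $\|\omega-e\|\le\exp(1.65\tau_\ell)-1\le1.9\tau_\ell\le0.3$. By Lemma 3.3(ii),

$$
\dot x^+=K(d^+)\beta-\Pi(d^+)\bar r\quad\text{with }\|\bar r\|_{\sigma^+}\le9\tau_\ell\exp(1.25\theta n)\le\epsilon .
$$

Thus (18) holds with $\sigma^+$ in place of $\sigma$, which gives (17) for the next iteration. Finally, Lemma 3.2 gives $|\varphi^T\dot x^+|\le\sqrt{1+\epsilon^2}\max_F|\varphi^T\xi^F|$. Maximize over the unit ball of the dual norm. ∎

Two choices of parameters are of interest.

- With $\ell=1$ and $\theta=1/(30n)$, we have $\epsilon\le1/(2\sqrt n)$.
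- With $\theta=0.1/\sqrt n$ and $\ell=2+\lceil\frac12\log_2n\rceil$, we have $\epsilon<0.11$, so the factor is below $1.01$. Halving $\mu$ takes $O(\sqrt n\log n)$ Newton steps.

For example, on a linear program with a totally unimodular matrix, the second choice keeps every entry of every $J^k(b)$ in $[-1.01,1.01]$.

For linear programming, $\chi(\beta)$ cannot be lowered in a bound valid for all $b$ and $c$. Given a basis $F$, take $c_i=0$ on $F$, $c_i=1$ elsewhere, and $b=A_Fe$. Our standing assumptions hold. Near $b$ the solution is unique, and its derivative in direction $\beta$ is $\xi^F$. No sequence of maps converging to it can obey a smaller Lipschitz bound in that direction.

## 6 The Mizuno-Todd-Ye Algorithm

This section concerns linear programs. For a feasible pair put $\mu=x^Ts/n$ and $w=xs/\mu$. We use the algorithm as stated in [12], with $0<\alpha\le0.3$ and a start satisfying $\|w-e\|\le\alpha^2/\sqrt2$.

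The predictor moves by $1-\gamma$ times the Newton direction for target zero. It produces

$$
\mu'=\gamma\mu,\qquad w'=w+\psi\,\frac{\Delta x\Delta s}{\mu^2},\qquad\text{where }\psi=\frac{(1-\gamma)^2\mu}{\gamma}, \tag{19}
$$

and $\gamma\in(0,1)$ is chosen so that $\|w'-e\|=\alpha$. The corrector is a Newton step with target $\mu'$.

If $\Delta x\Delta s=0$, the full predictor step is optimal and the run terminates. Otherwise $\psi$ is the simple positive root of a quadratic equation. So each iterate $x^k$ of a nonterminating run is $C^1$ near $b$ when the start is. The derivatives below include those of the step lengths.

**Theorem 6.1** *Fix $A$ and $c$. For almost every $b\in\mathcal C$ the following holds. If the start is $C^1$ near $b$ and the run at $b$ does not terminate, then $\partial x^k/\partial b\to\partial x^*/\partial b$.*

*Proof.* Discard the $b$ that lie in the span of fewer than $m$ columns. Then $A_B$ has rank $m$, the optimal slack $s^*$ is unique with $s_N^*>0$, and $B$ and $s^*$ are constant near $b$. Substitute $x_N=\mu\tilde x$ and $s=s^*+\mu A^T\tilde y$, and put $\tilde s=A_B^T\tilde y$. The equations $xs=\mu w$ and $Ax=b$ become

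$$
x_B\tilde s=w_B,\qquad\tilde x\,(s_N^*+\mu A_N^T\tilde y)=w_N,\qquad A_Bx_B+\mu A_N\tilde x=b .
$$

At $\mu=0$ and any $w>0$, the weighted center of the solution set gives a solution, and the Jacobian is nonsingular. So $(x,s)$ is analytic in $(\mu,w,b)$ up to $\mu=0$.

The predictor direction is $-\mu\,\partial_\mu(x,s)$. Hence $\Delta x\Delta s/\mu^2$ is analytic, and at $(\mu,w)=(0,e)$ its $N$-part is $(A_N^T\tilde y)/s_N^*$. If $N$ is empty or $A_N=0$, the predictor is $\Delta x=-(0,x_N)$, $\Delta s=-(s_B,0)$, and the run terminates. Otherwise the vectors $b=A_B(e/A_B^T\tilde y)$ with $A_N^T\tilde y=0$ form a null set, which we discard for each partition.

Now $\psi$ is analytic and positive near $(0,e)$, and $\mu'=\mu^2\Gamma$ with $\Gamma$ analytic. The corrector direction is $\partial_w(x,s)(e-w')$, evaluated at $(\mu',w')$. Since $x_N$ and $s_B$ are divisible by $\mu$, the new vector $w^+=e+\Delta x\Delta s/\mu'$ is also analytic.

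At $\mu=0$ the predictor leaves $x_B$ unchanged. The corrector is then the Newton step for $x_B\tilde s=e$, subject to $A_Bx_B=b$ and $\tilde s\in\mathcal R(A_B^T)$. It gives $w_B^+=e+\Delta x_B\Delta\tilde s$ and $w_N^+=e$. If $w=e$, then $x_B=x_B^*$ and $\Delta x_B=0$. So $(0,e)$ is a fixed point for all nearby $b$.

Vary $w$ at this point, with $b$ fixed, and let $h$ and $h^+$ be the variations of $x_B$ before and after the iteration. Apply (7) to the limiting corrector. Primal and dual variations are orthogonal, so in the norm $\|\sqrt{\tilde s/x_B}\;\cdot\,\|$, taken at the predicted point,

$$
\|h^+\|\le\|\Delta\tilde s/\tilde s\|_\infty\|h\|\le\frac{\alpha}{1-\alpha}\|h\| .
$$

The variation of $w^+$ is $(\Delta\tilde s\,(h^+-h),0)$, which vanishes if $h=0$. An eigenvector of $\partial w^+/\partial w$ with eigenvalue $\lambda\neq0$ therefore has $h\ne0$ and $h^+=\lambda h$. Thus $|\lambda|<1$. Since $\mu'=\mu^2\Gamma$, the whole iteration has spectral radius below one at $(0,e)$.

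By [12, Theorem 6.3], the predicted and the corrected pairs both converge to $(x^*,s^*)$, so the corrector steps tend to zero. By [12, Lemma 5.1], their components $\Delta x_N$ and $\Delta s_B$ are $O(\mu')$. Hence $w^k\to e$. Now (11) shows that the derivatives of $(\mu_k,w^k)$ with respect to $b$ tend to zero. The chain rule for $x(\mu_k,w^k,b)$ completes the proof. ∎

The exceptional set cannot be removed. Consider, for $\lambda$ near zero,

$$
\text{minimize }x_3+x_4\quad\text{subject to }x_1+x_2+x_3+x_4=2,\quad x_3-x_4=2\lambda,\quad x\ge0. \tag{20}
$$

Its analytic center is Lipschitz in $\lambda$, and $x_1^*-x_2^*$ is identically zero.

**Theorem 6.2** *For every $\alpha\in(0,0.3]$, problem (20) has a start, analytic in $\lambda$, with the following property. At $\lambda=0$ we have $\mu_k\to0$ and $\mu_{k+1}=O(\mu_k^2)$, and for some $\rho>0$ and all large $k$,*

$$
\Big|\frac{d}{d\lambda}(x_1^k-x_2^k)\Big|\ge\frac{\rho^k}{\mu_k}.
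$$

*Proof.* The letters in this proof are local to it. Write

$$
x=(p+f,\ p-f,\ q+\lambda,\ q-\lambda),\qquad s=(y,\ y,\ z+t,\ z-t),
$$

with $p=1-q$ and $z=1+y$. Then $w-e=(a+g,\ a-g,\ -a+h,\ -a-h)$, where

$$
py=\mu(1+a),\quad qz+\lambda t=\mu(1-a),\quad fy=\mu g,\quad qt+\lambda z=\mu h. \tag{21}
$$

The Newton equations for a target $\nu$ are

$$
\begin{aligned}
p\Delta y-y\Delta q&=\nu-py,& z\Delta q+q\Delta y+\lambda\Delta t&=\nu-qz-\lambda t,\\
y\Delta f+f\Delta y&=-fy,& t\Delta q+q\Delta t+\lambda\Delta y&=-qt-\lambda z .
\end{aligned} \tag{22}
$$

Put $y=\mu Y$, $q=\mu Q$ and $\lambda=\mu^2\eta$. We work near the origin in the variables $(\mu,a,f,t,\eta)$. By (21), $Y$ and $Q$ are analytic there, with $Y=1+a$ and $Q=1-a$ at $\mu=0$.

*The predictor.* Divided by $\mu$, the system (22) with $\nu=0$ is nonsingular in the unknowns $\Delta y/\mu$, $\Delta q/\mu$, $\Delta f$, $\Delta t$. At $\mu=0$ its solution is $(-Y,-Q,0,0)$. Substituting back gives $\Delta f=-f\Delta q/p$ and

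$$
q+\Delta q=\mu^2(QY-\eta t)+O(\mu^3),\qquad q\Delta t=-\mu^2\big(tQY+\eta(1-t^2)\big)+O(\mu^3).
$$

So (19) is analytic, and at $\mu=0$ it reads

$$
a'=a-\psi QY,\qquad g'=fY(1-\psi Q),\qquad h'=tQ(1+\psi Y)+\psi\eta(1-t^2). \tag{23}
$$

The step length solves $4a'^2+2g'^2+2h'^2=\alpha^2$. At the origin this has the simple root $\psi=\alpha/2$, with $a'=-\alpha/2$. Thus $\psi$ is analytic, and $\mu'=\mu^2\Gamma$ with $\Gamma$ analytic and positive.

*The corrector.* By (21), the quantities $y'/\mu'$, $q'/\mu'$ and $\lambda/\mu'$ are analytic. The system (22) at the predicted point, divided by $\mu'$, is again nonsingular at the origin. At $\mu=0$ it gives $\Delta y/\mu'=-a'$, and also $\Delta q/\mu'=a'$ if $\eta=0$. The whole iteration is therefore analytic, with

$$
\mu^+=\mu^2\Gamma,\qquad a^+=O(\mu^2),\qquad f^+=f\,\Phi,\qquad\text{and }t^+=t\,\Theta\text{ when }\eta=0 .
$$

Here $\Phi$ and $\Theta$ are analytic. At $\mu=0$ they equal $a'/(1+a')$ and $-a'/(1-a')$. Their values at the origin are $-\alpha/(2-\alpha)$ and $\alpha/(2+\alpha)$, both nonzero and less than one in modulus.

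Exchanging variables 3 and 4 changes the signs of $t$ and $\eta$ and preserves $\Phi$. So at $\eta=0$ we have $\partial_\eta\Phi=tE$ with $E$ analytic. Differentiating the step-length equation by means of (23) gives $\partial_\eta a'=t(2+\alpha)/4$ to first order. Hence
$$E(0)=\frac{2+\alpha}{(2-\alpha)^2}\neq0 .$$

*The run.* Choose $a_0=0$ and small nonzero $f_0$, $t_0$ and $\mu_0>0$, all independent of $\lambda$. At $\lambda=0$ the orbit stays near the origin and converges to it. The ratios $\mu_{k+1}/\mu_k^2$ stay between two positive constants, while $|f_kt_k|$ is bounded below by a geometric sequence.

Let $S_k$ be the norm of the derivative of $(\ln\mu_k,a_k,f_k,t_k)$ with respect to $\lambda$ at $\lambda=0$. In these coordinates the iteration has bounded derivatives, and $d\eta_k/d\lambda=\mu_k^{-2}$. Thus $S_{k+1}=O(S_k+\mu_k^{-2})$, which implies $S_k=O(1/\mu_k)$. Consequently

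$$
\frac{df_{k+1}}{d\lambda}=\frac{f_kt_k\,(E(0)+o(1))}{\mu_k^2}+O\Big(\frac1{\mu_k}\Big).
$$

The first term dominates, because $\mu_k$ decreases doubly exponentially. Since $x_1-x_2=2f$, the theorem follows. ∎

The example combines quadratic convergence of the gap with merely linear convergence to the analytic center. On the same problem, Theorem 5.1 shows that the derivatives of the short-step iterates stay bounded and converge.
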